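# The Ekeland property and the theory of characteristics: nonsmooth Hamiltonians and a sharp stability estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the characteristics of $D_tu+H(t,x,D_xu)=0$ on $\mathbb R^n$ for locally Lipschitz data, under a finite speed assumption and without convexity. Suppose that characteristics which meet carry the same value (the Ekeland property). We prove that this value is a viscosity solution. Its homological subjet is the image of the subjet of the initial datum when the characteristics are unique, and also when the data are suitable saddle functions. We then allow the values to differ by $\delta$. For globally Lipschitz data with $H$ uniformly of class $C^\beta$, $1\le\beta\le2$, the viscosity solution stays within $O(\delta^{\beta/(\beta+2)})$ of these values as $\delta\to0$. The exponent is optimal for every such $\beta$.

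**Key words:** characteristics, Ekeland function, Hamilton-Jacobi equation, Hopf formula, homological subdifferential, viscosity solution

**Mathematics Subject Classification:** 49J52, 49L25, 35F21, 53D05

## 1 Introduction

A first order equation can be solved by following its characteristics or by selecting a generalized solution. The two methods agree as long as the solution is smooth. By a theorem of Rockafellar and Wolenski [16], they also agree for fully convex problems. Penot [14] proposed a common framework for these facts, based on a transform of Ekeland [6]. His results concern Hamiltonians independent of the state variable, and they assume that certain functions are Legendre functions, that is, that the transform inverts their subdifferentials.

The aim of this paper is to show that the single-valuedness of the transform suffices, and to measure what is lost when it fails. We consider

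$$D_tu(x,t)+H(t,x,D_xu(x,t))=0,\qquad u(x,0)=g(x),\tag{1}$$

for $x\in X:=\mathbb R^n$ and $t\in[0,T]$. The data are real-valued, locally Lipschitz and subject to the finite speed assumption (A) below. Let $\delta(t)$ be the largest difference between the values carried by two characteristics which meet at time $t$.

When $\delta=0$, Theorem 5.1 shows that the common value $u$ is a viscosity solution. Moreover, every point of the subjet of $g$ is joined by a characteristic to the subjet of $u(\cdot,t)$, and conversely. For globally Lipschitz data and $\int_0^T\delta\le1$, Theorem 6.3 places the viscosity solution within $C(\int_0^T\delta)^{\beta/(\beta+2)}$ of the interval spanned by the characteristic values. The exponent runs from $1/3$ for Lipschitz Hamiltonians to $1/2$ for Hamiltonians with a Lipschitz gradient. Proposition 7.2 shows that it cannot be improved.

We denote by $\partial_F$ and $\partial_C$ the Fréchet and Clarke subdifferentials, and by $\partial$ the homological subdifferential of Vichery [20], whose definition is recalled in Section 4. For a locally Lipschitz function $f$, it has a closed graph and satisfies

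$$\partial_Ff\cup\bigl(-\partial_F(-f)\bigr)\subset\partial f\subset\partial_Cf.\tag{2}$$

Thus it is the usual subdifferential when $f$ is convex or of class $C^1$. The *subjet* of $f$ is $Jf:=\{(x,y,f(x)):y\in\partial f(x)\}$.

Sections 2 and 3 contain preliminaries and a discussion of earlier work. Section 4 deals with the homological subjet. The two theorems are proved in Sections 5 and 6, and the last section is devoted to the Hopf formula.

## 2 Preliminaries: characteristics

Let $Y:=X^*$. Throughout, $g:X\to\mathbb R$ is locally Lipschitz, $H$ is continuous, and $H_t:=H(t,\cdot,\cdot)$ is Lipschitz on bounded subsets of $X\times Y$, uniformly in $t$. A *characteristic* is an absolutely continuous arc satisfying, for almost every $s$,

$$(-\hat y',\hat x')\in\partial_CH_s(\hat x,\hat y),\qquad \hat z'=\langle\hat x',\hat y\rangle-H_s(\hat x,\hat y).\tag{3}$$

We shall use the classical theory in the following form.

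**Proposition 2.1** *Suppose the derivatives of $H$ in $(x,y)$ up to order two are continuous and $\|D^2H_t\|\le M$. Let $f_0$ have a $1/\varepsilon$-Lipschitz gradient, with $\varepsilon\le1$. If $0<t-s\le\varepsilon/(8M)$, the equation in (1) has a $C^1$ solution on $X\times[s,t]$ equal to $f_0$ at time $s$.*

**Proof.** On $[s,t]$ the Hamiltonian flow differs from the identity by a map with Lipschitz constant $e^{\varepsilon/8}-1\le\varepsilon/4$. The map $x_0\mapsto(x_0,Df_0(x_0))$ is $2/\varepsilon$-Lipschitz, so $x_0\mapsto\hat x(r)-x_0$ is $1/2$-Lipschitz. If $f_0$ is smooth, $x_0\mapsto\hat x(r)$ is therefore a diffeomorphism, and the classical method gives a solution whose gradient in $x$ is $(1+2/\varepsilon)$-Lipschitz. This bound allows one to reach the general case by mollifying $f_0$. $\square$

Let $\Phi_t(j)$ be the set of values at time $t$ of the characteristics issued from $j\in X\times Y\times\mathbb R$, and let $\Lambda_t:=\Phi_t(Jg)$. Let $u^-(x,t)$ and $u^+(x,t)$ be the infimum and the supremum of the numbers $z$ such that $(x,y,z)\in\Lambda_t$ for some $y$.

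**Definition 2.2** *The Ekeland defect at time $t$ is*
$$\delta(t):=\sup\{|z-z'|:(x,y,z),\,(x,y',z')\in\Lambda_t\}.$$

By (2), the defect is at most the analogous quantity computed from the Clarke subjet of $g$. We make the following assumption.

**(A)** There are $c>0$ and a smooth function $\rho:X\to(0,\infty)$ such that $H_t(x,\cdot)$ is $c(1+|x|)$-Lipschitz on the ball $|y|\le2\rho(x)$, and $|\hat y|<\rho(\hat x)$ along every characteristic issued from $Jg$ and defined on some $[0,t]\subset[0,T]$.

By Gronwall's lemma, (A) holds with a constant $\rho$ under the usual hypotheses of viscosity theory: $g$ is Lipschitz, $H_t(\cdot,y)$ is $L(1+|y|)$-Lipschitz, and $H_t(x,\cdot)$ is Lipschitz on bounded sets uniformly in $(t,x)$. It also holds for small $T$ when $g$ is quadratic and $H=H(t,y)$ has a uniformly Lipschitz gradient.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
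$$\tilde H(t,x,y):=H\bigl(t,x,\chi(|y|/\rho(x))\,y\bigr).$$
By (A) and a first exit time argument, $H$ and $\tilde H$ have the same characteristics issued from $Jg$, and they coincide along them. We extend $\tilde H$ by $\tilde H_0$ for $t<0$ and by $\tilde H_T$ for $t>T$. This defines $\Lambda_t$ for all real $t$. We put
$$\Lambda:=\{((x,t),(y,-\tilde H_t(x,y)),z):(x,y,z)\in\Lambda_t\}.$$

For $i\ge1$, let $H^i$ be obtained from $\tilde H$ by two mollifications. The first is in $(x,y)$, with radius $1/i$. The second is in $t$, with a radius at most $1/i$ and so small that the gradient in $(x,y)$ changes by at most $1/i$ for $|x|+|y|\le i$. After enlarging $c$, we have:

- $H^i_t(x,\cdot)$ is $c(1+|x|)$-Lipschitz on $Y$;
- for $x$ in a bounded set, $H^i$ and its gradient in $(x,y)$ are bounded uniformly in $(i,t,y)$;
- for $x$ in a bounded set and $|y|$ large, $H^i$ equals a smooth function $H^i_\infty(t,x)$.

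We define $\Phi^i_t$, $\Lambda_t^i$, $\Lambda^i$ and $u_i^\pm$ from $H^i$ and the same initial set $Jg$. The notation $\limsup$, applied to a sequence of sets, stands for the set of cluster points.

**Lemma 2.3** *A sequence of characteristics of $H^i$, $i\to\infty$, with bounded initial values has a subsequence converging locally uniformly to a characteristic of $\tilde H$. The sets $\Lambda$ and $\Lambda^i$ are closed, their parts lying over a bounded subset of $X\times\mathbb R$ are bounded uniformly in $i$, and $\limsup\Lambda^i\subset\Lambda$.*

**Proof.** Since $|\hat x'|\le c(1+|\hat x|)$, a bound on $\hat x$ at one time gives a bound on compact time intervals, and hence bounds on $\hat y'$ and $\hat z'$. A subsequence thus converges locally uniformly, with weakly convergent derivatives. For large $i$, the gradient of $H_t^i$ at $(x,y)$ is within $1/i$ of the convex hull of the values of $\partial_C\tilde H_t$ on the closed ball of radius $1/i$ about $(x,y)$. Mazur's lemma and the upper semicontinuity of $\partial_C\tilde H_t$ give the inclusion in (3) for the limit. The equation for $\hat z$ passes to the limit by weak convergence. The same argument applies to sequences of characteristics of $\tilde H$. The other assertions follow because $Jg$ is closed and is bounded over bounded sets. $\square$

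## 3 Characteristics with and without convexity

Rockafellar and Wolenski [16] prove that $\Lambda_t$ is the subjet of the value function when $g$ is closed, proper and convex and $H(x,y)$ is concave-convex with suitable growth. Goebel [7] studies Hamiltonian inclusions for convex-concave differential games.

In [14, Proposition 6.3], where $H=H(y)$ is a Legendre function, the subjet of an exact Lax formula is shown to lie in the image of the subjet of $g$. In [14, Proposition 7.1], $H=H(t,y)$ is convex in $y$, and both $g$ and $g^L+\int_0^tH_s\,ds$ are Legendre functions, $g^L$ being the Legendre transform. The conclusions there are the opposite inclusion for the Hopf formula and the inequality $q+H(t,p)\le0$ at its subgradients $(p,q)$.

For smooth nonconvex Hamiltonians, the variational solution of Chaperon and Sikorav [4] selects one characteristic value over each point. Its iterates converge to the viscosity solution (Wei [21], Roos [17]). However, the viscosity solution need not take characteristic values (see Bernard [3] and Roos [18]). To our knowledge, no estimate of this discrepancy in terms of the defect was available. Theorem 6.3 and Proposition 7.2 provide the optimal one.

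For $C^\infty$ Hamiltonians, Theorem 5.1 is a fairly direct consequence of [20] and of the theorem of Guillermou, Kashiwara and Schapira [8]. Its new content is the passage to the differential inclusion (3), which is needed to reach nonsmooth Hamiltonians such as those of [14] and [16]. We do not treat extended-valued data or infinite-dimensional spaces, so those parts of [14] and [16] are not recovered.

## 4 The homological subjet

### 4.1 Microsupports

We work in the derived category of sheaves of $\mathbb Q$-vector spaces [11]. If $Z$ is locally closed, $F_Z$ is the restriction of $F$ to $Z$, extended by zero. The *microsupport* $SS(F)$ is the closure of the set of covectors $d\psi(m)$, with $\psi$ of class $C^1$, such that $(R\Gamma_{\{\psi\ge\psi(m)\}}F)_m\ne0$. We call $F$ locally constant if its cohomology sheaves are. We use the following results. In (S2)–(S4) the complexes are locally bounded.

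**(S1)** In a distinguished triangle, the microsupport of each term lies in the union of the two others. The microsupport of a countable direct sum lies in the closure of the union of the microsupports ([11, 5.1.3], [9, Proposition 3.4]).

**(S2)** $F$ is locally constant on an open set if and only if $SS(F)$ has no nonzero covector over it. For $U$ open, the covectors of $SS(\mathbb Q_{U\times\mathbb R})$ have no component along the last factor [11, 5.4.5].

**(S3)** Let $\psi$ be a smooth real function, proper on the support of $F$, and let $I$ be an open interval. If $\pm d\psi\notin SS(F)$ on $\psi^{-1}(I)$, then $R\psi_*F$ is locally constant on $I$ [11, 5.4.4]. Its stalk at $b$ is $R\Gamma(\psi^{-1}(b);F)$.

**(S4)** [8, Proposition 3.12] Let $h_t$, $t\in\mathbb R$, be a smooth Hamiltonian on the cotangent bundle of a manifold $N$ minus its zero section, positively homogeneous of degree one and with complete flow. Let $S_0$ be a closed conic subset, let $S_t$ be its image at time $t$, and let $S:=\{(p,t,-h_t(p)):p\in S_t\}$. For each $t$, the restriction $F\mapsto F_t$ is an equivalence from the category of complexes on $N\times\mathbb R$ whose nonzero microsupport lies in $S$ to that of complexes on $N$ whose nonzero microsupport lies in $S_t$.

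### 4.2 Subjets

Let $W$ be open in $\mathbb R^d$. For a complex $F$ on $W\times\mathbb R$, set
$$J(F):=\{(w,-\omega/\zeta,z):(w,z;\omega,\zeta)\in SS(F),\ \zeta>0\}.$$
For a continuous $f:W\to\mathbb R$, let $E_f:=\mathbb Q_{\operatorname{epi}f}$. The closed set $Jf:=J(E_f)$ lies over the graph of $f$ and defines $\partial f$. If $f$ is locally Lipschitz, then $\partial f\subset\partial_Cf$, and all nonzero covectors of $SS(E_f)$ have $\zeta>0$ ([11, 5.3.8], [20, Remark 3.10 and Theorem 3.14]).

**Lemma 4.1** *Let $\mathbb R^d=W_1\oplus W_2$ and let $\varphi$ be of class $C^1$ with $\varphi(w)=f(w)$. Suppose that, near $w$, one has $f\ge\varphi$ on $w+W_1$ and $f<\varphi$ on $(w+W_2)\setminus\{w\}$. Then $D\varphi(w)\in\partial f(w)$.*

**Proof.** Take $w=0$ and $\psi:=z-\varphi$. Let $E$ be the epigraph of $f-\varphi$ and let $E^-:=E\cap\{z<0\}$. The cohomology of the relevant stalk is the inductive limit of $H^*(N\cap E,N\cap E^-)$ over the neighborhoods $N$ of the origin. For small $N$, the projection onto $W_2$ maps this pair into $(W_2,W_2\setminus\{0\})$. For a small ball $B$ of $W_2$, the map $w_2\mapsto(w_2,(f-\varphi)(w_2))$ sends $(B,B\setminus\{0\})$ into the pair. The composite is the inclusion. Hence the generator of $H^{\dim W_2}(W_2,W_2\setminus\{0\})$ has a nonzero pull-back for every small $N$, and the limit is nonzero. $\square$

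The cases $W_2=\{0\}$ and $W_1=\{0\}$ give the first inclusion in (2) for every continuous $f$.

Now let $f$ be finite, convex in $w_1$ and concave in $w_2$, with partial subdifferential $\partial_1f$ and partial superdifferential $\partial_2f$. Then
$$\partial f=\partial_Cf=\partial_1f\times\partial_2f.\tag{4}$$
Indeed, $f$ is locally Lipschitz, and the product has convex values and a closed graph [15, §35], so it contains $\partial_Cf$. Conversely, if $y$ belongs to the product at $w$, Lemma 4.1 applies to $\varphi(w'):=f(w)+\langle y,w'-w\rangle+|w_2'-w_2|^2$.

We call a complex $F$ *pointed* when it is equipped with a morphism $e:\mathbb Q_{W\times\mathbb R}\to F$. Pointed morphisms are those compatible with $e$. The sheaf $E_f$ is pointed by restriction. Since this $e$ is an epimorphism of sheaves, the only pointed morphism $E_f\to E_{f'}$, for $f\le f'$, is the restriction. We also note the following fact.

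**(P)** Let $F,F'$ be pointed and let $Z$ be closed. If $e$ is an isomorphism at each point of $Z$ and $F'$ vanishes off $Z$, then $F\to F_Z\simeq\mathbb Q_Z\to F'_Z\simeq F'$ is a pointed morphism.

We write $T_b$ for the translation by $b$ in $z$, so that $T_bE_f=E_{f+b}$. The next lemma is a variant of limit arguments in [20, Proposition 4.4], [9] and [1].

**Lemma 4.2** *Suppose there are pointed morphisms $E_{f-\eta_i}\to G^i\to E_{f+\eta_i}$, with $0<\eta_i\to0$. Then $Jf\subset\limsup J(G^i)$.*

**Proof.** Passing to a subsequence, assume $3\eta_{i+1}\le\eta_i$. Set $\tilde G^i:=T_{-2\eta_i}G^i$. We obtain an inductive system
$$\cdots\to E_{f-3\eta_i}\to\tilde G^i\to E_{f-\eta_i}\to E_{f-3\eta_{i+1}}\to\cdots$$
in which the morphisms between the sheaves $E$ are the restrictions. Computed along these sheaves, its homotopy colimit is $E_f$. Computing it along the $\tilde G^i$ gives, for every $k$, a distinguished triangle
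$$\bigoplus_{i\ge k}\tilde G^i\to\bigoplus_{i\ge k}\tilde G^i\to E_f\xrightarrow{+1}.$$
By (S1), $SS(E_f)$ lies in the closure of $\bigcup_{i\ge k}SS(\tilde G^i)$ for every $k$. $\square$

### 4.3 Transport by the regularized flows

**Proposition 4.3** *The sets $\Lambda^i$ and $\Lambda$ have a point over every $(x,t)$. Moreover, there is a pointed, locally bounded complex $F^i$ on $(X\times\mathbb R)\times\mathbb R$, with $F^i_0=E_g$, such that:*

*(a) the nonzero covectors of $SS(F^i)$ have $\zeta>0$, $J(F^i)\subset\Lambda^i$ and $J(F^i_t)\subset\Lambda^i_t$;*

*(b) $F^i$ vanishes on $\{z<u_i^-\}$, and $e$ is an isomorphism on $\{z>u_i^+\}$.*

**Proof.** For a nonzero covector $(x,z;\xi,\zeta)$ of $X\times\mathbb R$, set
$$h_t:=-\zeta H^i(t,x,-\xi/\zeta)\quad(\zeta>0),\qquad h_t:=-\zeta H^i_\infty(t,x)\quad(\zeta\le0).$$
This function is smooth and homogeneous. Its flow preserves $\zeta$ and is stationary where $\zeta=0$. For $\zeta>0$ it induces (3) for $H^i$, with $y=-\xi/\zeta$. The bounds of Section 2 show that it is complete.

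By (S4), the morphism $\mathbb Q\to E_g$ extends to a morphism $e:\mathbb Q\to F^i$ satisfying (a). By (S1) and (S2), $F^i$ and the cone of $e$ are locally constant off the projection $\Sigma$ of $\Lambda^i$ to the $(x,t,z)$-space.

Let $\Omega^+$ be the set of points from which the closed upward vertical half-line misses $\Sigma$. Define $\Omega^-$ likewise with downward half-lines. Since $\Sigma$ is closed and bounded over bounded sets, $\Omega^\pm$ are open and connected. Looking at $t=0$, we see that the cone of $e$ vanishes on $\Omega^+$ and that $F^i$ vanishes on $\Omega^-$. This proves (b). It also shows that $\Omega^+\cap\Omega^-=\varnothing$, so every vertical line meets $\Sigma$. The assertion about $\Lambda$ follows from Lemma 2.3. $\square$

Thus $u^+$ and $u_i^+$ are finite and upper semicontinuous, while $u^-$ and $u_i^-$ are finite and lower semicontinuous. By Lemma 2.3, an inequality $u^+<\varphi$ or $u^->\varphi$ on a compact set, with $\varphi$ continuous, persists for $u_i^+$ or $u_i^-$ when $i$ is large.

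## 5 The Ekeland property and characteristics

Where $u^+=u^-$, we denote their common value by $u$, and we write $u_t:=u(\cdot,t)$.

**Theorem 5.1** *Suppose (A) holds.*

*(a) If $\delta(t)=0$ for some $t\in[0,T]$, then $u_t$ is locally Lipschitz on $X$, and*
$$Ju_t\subset\Phi_t(Jg),\qquad \Phi_t(j)\cap Ju_t\ne\varnothing\quad\text{for all }j\in Jg.\tag{5}$$
*In particular, if only one characteristic issues from each point of $Jg$, then $\Phi_t(Jg)$ is the subjet of a continuous function if and only if $\delta(t)=0$.*

*(b) If $u^+=u^-$ on an open set $\Omega\subset X\times(0,T)$, then $u$ is locally Lipschitz on $\Omega$ and*
$$q+H(t,x,p)=0\qquad\text{for all }(x,t)\in\Omega,\ (p,q)\in\partial u(x,t).$$
*In particular, $u$ is a viscosity solution on $\Omega$ of both $D_tu+H=0$ and $-D_tu-H=0$.*

**Proof.** (a) The function $u_t$ is both upper and lower semicontinuous. Given an open ball $B\subset X$, choose $\eta_i\to0$ with $|u_i^\pm(\cdot,t)-u_t|<\eta_i$ on $B$. Proposition 4.3 and (P) give pointed morphisms
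$$E_{u_t-\eta_i}\to F^i_t\to E_{u_t+\eta_i}\qquad\text{on }B\times\mathbb R.\tag{6}$$
By Lemmas 4.2 and 2.3, the part of $Ju_t$ over $B$ lies in $\Lambda_t$. This proves the inclusion in (5). The Fréchet subgradients of $u_t$ are therefore locally bounded, so $u_t$ is locally Lipschitz.

For the second assertion we transport (6) back to time $0$. Taking for $S_0$ the set of all nonzero covectors in (S4), we get a triangulated equivalence $P^i:G_t\mapsto G_0$. Taking smaller sets $S_0$, we see that
$$J(P^iA)=(\Phi^i_t)^{-1}(J(A)).$$
We have $P^i\mathbb Q=\mathbb Q$. Since $h$ does not depend on $z$, we also have $P^i(T_bF^i_t)=E_{g+b}$ as pointed complexes.

Fix an open ball $B_0$. Choose $B\supset B_0$ so large that every arc with $|x'|\le c(1+|x|)$ which meets $B_0$ during $(-1,T+1)$ lies in $B$ at time $t$. If $G$ belongs to the category of (S4) and $G_t$ vanishes over $B$, then $G$ is locally constant on $B_0\times(-1,T+1)\times\mathbb R$ by (S2). Hence it vanishes there. Applying this to $G_t=A_{(X\setminus B)\times\mathbb R}$, we find that the natural morphism
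$$P^i(A_{B\times\mathbb R})\to P^iA$$
is an isomorphism over $B_0$, for every $A$.

Translating the two arrows of (6) gives pointed morphisms $T_{-\eta_i}F_t^i\to E_{u_t}\to T_{\eta_i}F^i_t$ over $B$. Extend them by zero, apply $P^i$ and restrict to $B_0\times\mathbb R$. We obtain pointed morphisms
$$E_{g-\eta_i}\to P^iE_{u_t}\to E_{g+\eta_i}.$$
By Lemma 4.2, each $j\in Jg$ lying over $B_0$ is, along a subsequence, a limit of points $j_i$ with $\Phi^i_t(j_i)\in Ju_t$. Since $Ju_t$ is closed, Lemma 2.3 gives a characteristic from $j$ to $Ju_t$. This proves (5).

When characteristics are unique, (5) means that $\Phi_t(Jg)=Ju_t$. Conversely, a subjet carries only one value over each point.

(b) Apply the first paragraph of the proof to $F^i$, on balls relatively compact in $\Omega$. It gives $Ju\subset\Lambda$, which yields the equation and the Lipschitz property. The last assertion follows from (2). $\square$

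The usual subdifferentials cannot replace $\partial$ in (5).

**Example 1.** Let $n=1$, $g(x)=-|x|$ and $H=-y^2/2$. Each point is reached exactly once, so $\delta=0$. The characteristics issued from the Fréchet, directional or limiting subjet of $g$ miss the interval $(-t,t)$ at time $t$.

**Example 2.** Let $n=2$ and $g(x)=x_1x_2/|x|$, $g(0)=0$. Off the origin, the gradient of $g$ lies on the curve $(\sin^3\theta,\cos^3\theta)$, and $\partial_Cg(0)=\{|y_1|+|y_2|\le1\}$. Let $V$ be a smooth vector field with compact support disjoint from this curve and with $V(\frac12,\frac12)=-(1,1)$. Take $H=\langle x,V(y)\rangle$. All characteristics issued from the Clarke subjet have constant $\hat x$ and $\hat z$, so $u_t=g$. Yet the one issued from $(0,(\frac12,\frac12),0)$ leaves the Clarke subjet at once.

For the following nonconvex class, the transport is exact even when characteristics are not unique. The case $X_2=\{0\}$ is the convex setting of [16].

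**Proposition 5.2** *Suppose (A) holds and $X=X_1\times X_2$. Let $g$ be convex in $x_1$ and concave in $x_2$. Let $H_t$ be convex in $(x_2,y_1)$ and concave in $(x_1,y_2)$. Then $\delta=0$, $u_t$ is convex-concave, and $\Phi_t(Jg)=Ju_t$ for all $t\in[0,T]$.*

**Proof.** For a pair of objects, let $\Delta$ denote their difference and a bar their mean. Let $f$ be convex-concave, $p\in\partial_Cf(w)$ and $p'\in\partial_Cf(w')$. Using (4), and comparing with $f(w_1',w_2)$ and $f(w_1,w_2')$, we get
$$\langle p_1,\Delta w_1\rangle+\langle p_2',\Delta w_2\rangle\le\Delta f\le\langle p_1',\Delta w_1\rangle+\langle p_2,\Delta w_2\rangle.$$
Equivalently,
$$2|\Delta f-\langle\bar p,\Delta w\rangle|\le\langle\Delta p_1,\Delta w_1\rangle-\langle\Delta p_2,\Delta w_2\rangle.\tag{7}$$
For two characteristics issued from $Jg$, omitting the hats, set
$$r:=\Delta z-\langle\Delta x,\bar y\rangle,\qquad m:=\langle\Delta x_1,\Delta y_1\rangle-\langle\Delta x_2,\Delta y_2\rangle.$$
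By (3), the time derivative of $r$ is $r'=\langle\bar x',\Delta y\rangle-\langle\Delta x,\bar y'\rangle-\Delta H$. So (7) applied to $H_s$ reads $2|r'|\le m'$, and (7) applied to $g$ reads $2|r(0)|\le m(0)$. Hence $2|r(t)|\le m(t)$.

Taking $\Delta x(t)=0$ gives $\delta(t)=0$. Every point is reached by a characteristic, so we may take $\Delta x_2(t)=0$ with $\Delta x_1(t)$ arbitrary. This shows that $y_1$ is a global subgradient of $u_t(\cdot,x_2)$ at $x_1$ whenever $(x,y,z)\in\Lambda_t$. Likewise, $y_2$ is a global supergradient of $u_t(x_1,\cdot)$. Thus $u_t$ is convex-concave, and $\Lambda_t\subset Ju_t$ by (4). Theorem 5.1 gives the opposite inclusion. $\square$

**Example 3.** The proposition applies on $\mathbb R^2$, for every $T$, to $g=|x_1|-|x_2|$ and $H=|y_1+x_2|-|y_2+x_1|$.

## 6 The Ekeland defect and viscosity solutions

We now drop the condition $u^+=u^-$. The first lemma, a microlocal Morse argument, shows that the equation is still detected at extrema which are deeper than the gap between $u^+$ and $u^-$.

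**Lemma 6.1** *Suppose (A) holds. Let $U$ be open and relatively compact in $X\times(0,T)$, let $w_0\in U$, and let $\varphi$ be of class $C^1$ near $\overline U$. Suppose*
$$(u^--\varphi)(w_0)>\max_{\partial U}(u^+-\varphi)\qquad\text{or}\qquad(u^+-\varphi)(w_0)<\min_{\partial U}(u^--\varphi).$$
*Then $D_t\varphi+H(t,x,D_x\varphi)$ vanishes at some point of $\overline U$.*

**Proof.** Otherwise $\Lambda$ has no point $(w,D\varphi(w),z)$ with $w\in\overline U$. By Lemma 2.3, this property and the hypothesis persist when $\varphi$ is replaced by a $C^1$-close smooth function and $\Lambda,u^\pm$ by $\Lambda^i,u_i^\pm$ with $i$ large. Set $\psi:=z-\varphi(w)$ and $G:=F^i_{U\times\mathbb R}$. Then $\psi$ is proper on the support of $G$, and $\pm d\psi\notin SS(G)$ over $U$ by Proposition 4.3(a). In each case below we first add a constant to $\varphi$. We then denote by $A$ the restriction of $F^i$ to the graph of $\varphi|_U$, regarded as a complex on $U$.

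In the first case we may assume that $u_i^-(w_0)>\varphi(w_0)$ and that $u_i^+<\varphi-\eta$ near $\partial U$, for some $\eta>0$. On $\{\psi>-\eta\}$, the complex $G$ is isomorphic to $\mathbb Q_{U\times\mathbb R}$ near $\partial U\times\mathbb R$. By (S2) and (S3), both terms of the morphism
$$R\psi_*\mathbb Q_{U\times\mathbb R}\to R\psi_*G$$
are locally constant on $(-\eta,\infty)$. It is an isomorphism at large values, hence also at $0$. Thus $H_c^{n+1}(U;\mathbb Q)\to H^{n+1}_c(U;A)$ is bijective. But $A$ vanishes on a ball $B\subset U$ around $w_0$. The generator of $H_c^{n+1}(B;\mathbb Q)$ has a nonzero image in $H_c^{n+1}(U;\mathbb Q)$, while its image in $H^{n+1}_c(U;A)$ factors through $H_c^{n+1}(B;A)=0$. This is a contradiction.

In the second case we may assume that $u_i^+(w_0)<\varphi(w_0)$ and that $u_i^->\varphi+\eta$ near $\partial U$. On $\{\psi<\eta\}$, the complex $G$ vanishes near $\partial U\times\mathbb R$. So $R\psi_*G$ is locally constant on $(-\infty,\eta)$, and it vanishes at very negative values. Since $A$ has compact support, we get $H^0(U;A)=0$. But $e$ defines a class in this group whose germ at $w_0$ is nonzero. $\square$

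For $\beta\in[1,2]$ we consider the following assumption, which implies (A).

**(B$_\beta$)** The functions $g$ and $H_t$ are $L$-Lipschitz. If $\beta>1$, $H_t$ is differentiable and its gradient is $(\beta-1)$-Hölder with constant $L$.

Under this assumption, (1) has a unique viscosity solution $v$, and $v_t:=v(\cdot,t)$ is Lipschitz with constant $R:=L(1+T)$ (see [5], [10]).

**Lemma 6.2** *Suppose (B$_\beta$) holds and $0\le s<t\le T$. Let $f$ be continuous on $X\times[s,t]$ and of class $C^1$ in the interior.*

*(a) If $f$ is a supersolution and $u^+(\cdot,s)\le f(\cdot,s)$, then $u^-(\cdot,t)\le f(\cdot,t)$.*

*(b) If $f$ is a subsolution and $u^-(\cdot,s)\ge f(\cdot,s)$, then $u^+(\cdot,t)\ge f(\cdot,t)$.*

*Both statements also hold with $v$ in place of $u^+$ and $u^-$.*

**Proof.** If (a) fails, lower semicontinuity gives $(x_0,t_0)$, with $s<t_0<t$, at which $u^--f=2\gamma>0$. Let $B$ be the open ball with center $x_0$ and radius $2LT+1$. By upper semicontinuity, there is $s_1\in(s,t_0)$ such that $u^+-f\le\gamma$ on $\overline B\times\{s_1\}$. Choose $t_1\in(t_0,t)$, set $U:=B\times(s_1,t_1)$, and let $K>0$ be an upper bound for $u^+-f$ on $\overline U$.

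Take a smooth $\theta>0$ with $\theta'>0$, $\theta(t_0)<\gamma$ and $\theta(t_1)\ge K$. Define
$$\varphi(x,r):=f(x,r)+\theta(r)+K\bigl(|x-x_0|+L(r-t_0)-LT\bigr)_+^2.$$
This function is of class $C^1$ near $\overline U$. Since $H$ is $L$-Lipschitz in $y$, it satisfies $D_t\varphi+H(r,x,D_x\varphi)\ge\theta'>0$. Moreover, $u^+-\varphi\le\gamma$ on $\partial U$, while $(u^--\varphi)(x_0,t_0)>\gamma$. This contradicts Lemma 6.1.

For (b), subtract the two added terms instead. For $v$, the same construction produces an interior extremum of $v-\varphi$ which contradicts the viscosity inequalities. $\square$

**Theorem 6.3** *Suppose (B$_\beta$) holds and $D:=\int_0^T\delta(s)\,ds\le1$. There is a constant $C$, depending only on $n$, $L$ and $T$, such that*
$$u^--CD^{\beta/(\beta+2)}\le v\le u^++CD^{\beta/(\beta+2)}\qquad\text{on }X\times[0,T].\tag{8}$$
*Hence every characteristic issued from $Jg$ satisfies*
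$$|v(\hat x(t),t)-\hat z(t)|\le\delta(t)+CD^{\beta/(\beta+2)}.$$

**Proof.** The function $\delta$ is measurable, being the supremum of the upper semicontinuous functions $\max_{|x|\le k}(u^+-u^-)(x,\cdot)$, $k\in\mathbb N$.

Fix $\ell\in(0,1]$ and put $\varepsilon:=\ell^\beta$. Let $\bar H$ be the convolution of $H$ in $(x,y)$ with an even mollifier of radius $\ell$. Then
$$|H-\bar H|\le L\varepsilon,\qquad\|D^2\bar H_t\|\le M:=c_nL\ell^{\beta-2},$$
where $c_n$ depends only on $n$. Set
$$\tau:=\frac{\varepsilon}{8M}=\frac{\ell^2}{8c_nL},\qquad\kappa:=L(1+R)\varepsilon.$$
Let $Q_\lambda f(x):=\inf_{x'}\bigl(f(x')+|x-x'|^2/(2\lambda)\bigr)$ and $Q^\lambda f:=-Q_\lambda(-f)$. Define
$$m(t):=\sup_X\bigl(u^+(\cdot,t)-Q_{2\varepsilon}v_t\bigr),$$
so that $m(0)\le\varepsilon R^2$. We claim that, if $m(s)<\infty$ and $0<t-s\le\tau$, then
$$u^-(\cdot,t)\le Q_{2\varepsilon}v_t+m(s)+2\kappa(t-s).\tag{9}$$

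The Lasry-Lions regularization $f_0:=Q^\varepsilon Q_{2\varepsilon}v_s$ has a $1/\varepsilon$-Lipschitz gradient [12] and satisfies $f_0\le Q_\varepsilon v_s$. Hence, for all $x$ and $a$,
$$u^+(x,s)\le m(s)+f_0(x-a)+\frac{|a|^2}{2\varepsilon},\qquad f_0(x+a)-\frac{|a|^2}{2\varepsilon}\le v(x,s).$$
Let $f$ be the classical solution on $X\times[s,t]$ for the Hamiltonian $\bar H$ and the datum $f_0$, given by Proposition 2.1. For $|a|\le\varepsilon R$, the translates $f(\cdot\pm a,\cdot)$ solve the equation for $H$ with an error at most $L\varepsilon+L|a|\le\kappa$. Adding or subtracting $\kappa(r-s)$ at time $r$ turns them into supersolutions or subsolutions. Lemma 6.2 then gives
$$u^-(x,t)\le m(s)+f(x-a,t)+\frac{|a|^2}{2\varepsilon}+\kappa(t-s),$$
$$f(x-a,t)\le v(x-2a,t)+\frac{|a|^2}{2\varepsilon}+\kappa(t-s).$$
Now $Q_{2\varepsilon}v_t(x)=\min_a\bigl(v(x-2a,t)+|a|^2/\varepsilon\bigr)$, and a minimizer satisfies $|a|\le\varepsilon R$ because $v_t$ is $R$-Lipschitz. Adding the two inequalities for this $a$ proves (9).

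It follows from (9) that
$$m(t)\le m(s)+2\kappa(t-s)+\delta(t).\tag{10}$$
Fix $t\in(0,T]$. For each $j\ge1$ with $j\tau/2\le t$, choose $t_j\in I_j:=((j-1)\tau/2,j\tau/2)$ such that $\delta(t_j)\le(2/\tau)\int_{I_j}\delta$. Consecutive terms of the finite sequence $0,t_1,t_2,\dots,t$ differ by at most $\tau$. Use (10) at every step but the last, and (9) at the last. Since $Q_{2\varepsilon}v_t\le v_t$, we obtain
$$u^-(\cdot,t)-v_t\le\varepsilon R^2+2\kappa T+\frac{2D}{\tau}\le C'\Bigl(\ell^\beta+\frac{D}{\ell^2}\Bigr),$$
with $C'=C'(n,L,T)$. Take $\ell:=D^{1/(\beta+2)}$, or let $\ell\to0$ if $D=0$. This gives the first inequality in (8).

The second inequality follows from the same argument applied to $\sup_X(Q^{2\varepsilon}v_t-u^-(\cdot,t))$, with $f_0:=Q_\varepsilon Q^{2\varepsilon}v_s$ and with parts (a) and (b) of Lemma 6.2 exchanged. $\square$

## 7 The Hopf formula and characteristics

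Finally, suppose $H=H(t,y)$. Set
$$h_t:=\int_0^tH_s\,ds,\qquad \Gamma_t(y):=(\partial g)^{-1}(y)+\int_0^t\partial_CH_s(y)\,ds,$$
where the last term is the set of integrals of measurable selections. Following [14], $g$ is an *Ekeland function* if $\langle w,y\rangle-g(w)$ has the same value $g^E(y)$ for all $w\in(\partial g)^{-1}(y)$. In that case (3) gives
$$\Lambda_t=\{(x,y,\langle x,y\rangle-g^E(y)-h_t(y)):x\in\Gamma_t(y)\}.$$
Thus $\delta(t)=0$ says exactly that $g^E+h_t$ is an Ekeland function for the generalized derivative $\Gamma_t$. Then $u_t$ is given by the Hopf formula $u_t=(g^E+h_t)^E$, and Theorem 5.1 yields the following statement.

**Corollary 7.1** *Suppose (A) holds, $g$ is an Ekeland function, and $g^E+h_t$ is an Ekeland function for $\Gamma_t$ for all $t$ in an open interval $I\subset(0,T)$. Then the Hopf formula defines a locally Lipschitz viscosity solution on $X\times I$, with $q+H(t,p)=0$ for all $(p,q)\in\partial u(x,t)$. For $t\in I$ one has $Ju_t\subset\Lambda_t$, with equality if each $H_s$ is of class $C^1$.*

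**Remark.** Suppose that (A) holds, that $\partial_Fg=\partial_Cg$, and that the hypotheses of [14, Proposition 7.1] hold for $\partial_F$ and all $t\in I$. Then
$$\Gamma_t\subset\partial_Fg^L+\partial_Fh_t\subset\partial_F(g^L+h_t),$$
so the corollary applies. That proposition places $\Lambda_t$ inside the Fréchet subjet of $u_t$, which is contained in $Ju_t\subset\Lambda_t$. Hence both its inclusion and its inequality become equalities.

The Hopf formula also gives the optimality of Theorem 6.3. We iterate it with alternating signs, a device used by Lions and Souganidis for pathwise equations (see [19], [13]).

**Proposition 7.2** *Let $\beta\in[1,2]$ and $n=T=1$. For a sequence of positive numbers $\ell\to0$, there are a convex $g$ and a smooth $H(t,y)$ satisfying (B$_\beta$) with $L=2$ such that*
$$\sup_t\delta(t)\le1223\,\ell^{\beta+2},\qquad v(0,1)-u^+(0,1)\ge\ell^\beta/\pi.$$
*Hence the exponent in (8) cannot be increased, even if $D$ is replaced by $\sup_t\delta(t)$.*

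**Proof.** For an integer $N\ge6$, set
$$\ell:=(120N)^{-1/2},\qquad a:=\frac{\ell^\beta}{\pi N},\qquad\varepsilon:=4aN.$$
Then $a=30\varepsilon\ell^2$ and $4\pi\ell\le1/2$. Take
$$H(t,y):=\ell^\beta\sin(2\pi Nt)\cos(y/\ell),\qquad g(x):=\max_{|y|\le1}\bigl(xy-\varepsilon y^2/2\bigr).$$
These data satisfy (B$_\beta$) with $L=2$. With $k(y):=a\cos(y/\ell)$, we have $h_t=\frac12(1-\cos2\pi Nt)\,k$.

Along the characteristic issued from $(w,y,g(w))$, where $y=g'(w)$,
$$x=w+h_t'(y),\qquad z=g(w)+y(x-w)-h_t(y).$$
Since $g'$ is $1/\varepsilon$-Lipschitz,
$$|z-g(x)|\le\frac{a^2}{2\varepsilon\ell^2}+a=16a.$$
Thus $\delta(t)\le32a=(3840/\pi)\ell^{\beta+2}\le1223\,\ell^{\beta+2}$. Since $h_1=0$, we also have $u^+(0,1)=g(0)=0$.

On each half-period, a change of time makes the equation autonomous. By the Hopf formula for convex Lipschitz data [2], the functions $v(\cdot,j/(2N))$ are convex. Their Fenchel conjugates $G_j$ have domain $[-1,1]$ and satisfy
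$$G_0(y)=\varepsilon y^2/2,\qquad G_{j+1}=\bigl(G_j+(-1)^jk\bigr)^{**}.$$
In particular, $G_{2j+2}\le G_{2j}\le G_0$.

Suppose a function $G$ satisfies $G\le P$ on $[-r,r]$, where $P$ is a quadratic polynomial with $0\le P''\le3\varepsilon$. A point $y$ with $|y|\le r-2\pi\ell$ lies between two consecutive minimizers of $\pm k$, both in $[-r,r]$ and at distance $2\pi\ell$ from each other. Convexity and linear interpolation give
$$(G\pm k)^{**}(y)\le P(y)-a+\tfrac38\varepsilon(2\pi\ell)^2\le P(y)-a/2.\tag{11}$$

For $0\le j\le N$, let $P_j(y):=\varepsilon y^2/2+aj(4y^2-1)$, so that $0\le P_j''\le3\varepsilon$. We show by induction that $G_{2j}\le P_j$ on $[-1,1]$. This is clear for $j=0$. If it holds for some $j<N$, two applications of (11) give $G_{2j+2}\le P_j-a\le P_{j+1}$ on $[-\frac12,\frac12]$. On the rest of $[-1,1]$ we have $G_{2j+2}\le G_0\le P_{j+1}$. Therefore
$$v(0,1)\ge-G_{2N}(0)\ge aN=\ell^\beta/\pi.\qquad\square$$

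In this example $\delta(1)=0$. Thus the Ekeland property at a single time, which suffices for the transport of subjets, does not identify the viscosity solution at that time.
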